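\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myass}{Assumption}
\newtheorem{myfact}{Fact}
\newtheorem{remark}{Remark}
\def\M{\mathcal{M}}
\def\PP{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Pr{\textsf{Pr}}
\def\var{\mathrm{var}}
\def\Law{\mathrm{Law}}

\title{Long-Horizon Control of Partially Observable Markov Decision Processes for Efficiency with Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control synthesis for finite partially observable Markov decision processes (POMDPs) with a qualitative and a quantitative objective. The infinite run must satisfy a Linear Temporal Logic (LTL) task with probability at least $p$. The first $N$ steps are evaluated by their \emph{efficiency}, the expected ratio of accumulated reward to accumulated positive cost. We assume that $p=1$ is achievable, or that $p$ is strictly below the maximal satisfaction probability. We prove that the optimal efficiency converges as $N\to\infty$, and that perturbation is enough to approach the limit. For every $\epsilon>0$ there are two finite-state controllers and a constant $\kappa$ such that, for all large $N$, their mixture with weight $\kappa/N$ is $\epsilon$-optimal over the first $N$ steps. It can then be continued, possibly with infinite memory, to meet the task. Both results hold for every continuous function of the law of the cumulative state-action frequencies, and the discounted values have the same limit. This extends to nonlinear criteria the limit-value and finite-memory theorems known for the expected average reward. The proof gives no bound on the size of the controllers. Examples show that the dependence on $N$ cannot be removed, and that convergence can fail at the one excluded threshold.
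\end{abstract}

\section{Introduction}
An autonomous system rarely knows its exact state. It acts on noisy measurements, and it may not even see the rewards that it earns or the costs that it pays. Partially observable Markov decision processes (POMDPs) are the standard model for this situation. When a mission is long, two questions come before any algorithm. Does the best achievable performance settle down as the horizon grows? Can it be approached by a controller whose size does not grow with the horizon?

For the \emph{expected average reward}, both answers are known. Rosenberg, Solan and Vieille \cite{rsv} proved that the finite-horizon and discounted values of a finite POMDP converge to a common limit. Their theorem was extended to general patient weights \cite{rv}, to pathwise averages \cite{vz16}, and to weights that depend on the observed past \cite{vz21}. Chatterjee, Saona and Ziliotto \cite{csz} showed that finite memory suffices for $\epsilon$-optimality. The limit cannot be approximated by any algorithm \cite{mhc}, and recent work on approximation treats subclasses such as revealing POMDPs \cite{acl}. The existence of the limit is delicate: it fails once an opponent is added \cite{zil}.

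Many applications call for a nonlinear measure. The \emph{efficiency} of a run is its accumulated reward divided by its accumulated cost \cite{vej}. Applications also impose qualitative tasks, commonly written in linear temporal logic (LTL) \cite{bk,ding}. For fully observed MDPs, Chen, Yin, Li and Yin \cite{chen} combined the two. They showed that a perturbed stationary policy $(1-\delta)\mu+\delta\mu'$ is $\epsilon$-optimal for long-run efficiency among the policies that satisfy the task with probability one (w.p.1). Other nonlinear functions of the state-action frequencies have also been studied under full observation \cite{bgr,santos}.

Neither line of work covers efficiency under partial observation. The method of \cite{chen} rests on end components, which a controller cannot use when the state is hidden. The results on POMDPs concern sums of rewards whose weights are known when each reward is earned. In a ratio, the weight of each reward depends on hidden and future costs. As a result, the limit can be far above anything that a horizon-independent policy achieves (Section~\ref{sec:case1}). To our knowledge, its existence has not been established, even without a task.

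In this work, we answer both questions for every finite POMDP and every continuous function of the law of the cumulative state-action frequencies. This class contains efficiency with positive costs, sums of ratios, and the variance and conditional value-at-risk of such quantities. The LTL task may be required w.p.1, if that is feasible, or with any probability below the maximal one. We prove that the finite-horizon and discounted values converge to a common limit. We also prove that one pair of finite-state controllers serves all long horizons: the mixture
\[
(1-\kappa/N)\,\mu+(\kappa/N)\,\mu'
\]
is $\epsilon$-optimal over the first $N$ steps and leaves the task achievable afterwards. Thus the form of policy used in \cite{chen} remains sufficient under partial observation, provided that the controllers have memory and the perturbation degree scales with the horizon.

Our approach is to cut a long run at a few random times and to insert, at each cut, a loop that can be repeated for arbitrarily long. The difficulty is that a loop which only approximately restores the belief may destroy it after many repetitions. We construct loops whose error is \emph{multiplicative}, and we control them with the entrywise perturbation bound for Markov chains \cite{fw,oc}, which does not depend on mixing times. Two ingredients come from the linear theory: the passage to an invariant measure \cite{rv,vz16,csz}, and the tracking of supports from each starting state \cite{csz}. What is added here is a loop that preserves the joint law of the hidden state and the hidden past, and a sampling argument that reproduces the law of the whole frequency path.

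Section~II gives the background and Section~III formulates the problem. Section~IV constructs loops in the special case of a stationary process. Section~V solves the general case. Section~VI presents two examples that mark the limits of the result, and Section~VII concludes.

\section{Preliminary}
\subsection{Partially Observable Markov Decision Processes}
\begin{mydef}[\bf POMDPs]\upshape
A (finite and labeled) POMDP is a tuple $\M=(S,s_{init},A,O,P,\mathcal{AP},\ell)$. Here $S$, $A$ and $O$ are finite sets of hidden states, actions and observations, and $s_{init}$ is the initial state. For each $(s,a)$, $P(o,s'\mid s,a)$ is a distribution on $O\times S$. The map $\ell:S\to2^{\mathcal{AP}}$ labels states with atomic propositions.
\end{mydef}

Let $n=|S|$ and $Y=A\times O$. For a letter $y=(a,o)$, define the matrix $M_y(s,s')=P(o,s'\mid s,a)$. For a word $w$, let $M_w$ be the product of the matrices of its letters.

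A \emph{policy} $\sigma$ assigns a distribution on $A$ to each history $h_t=y_0\cdots y_{t-1}$. Let $\sigma[w]$ be the product of the probabilities that $\sigma$ gives to the actions in $w=y_0\cdots y_{t-1}$. From a starting state $x_0$,
\begin{multline}\label{eq:law}
\Pr^\sigma(h_t=w,\ s_1\cdots s_t=x_1\cdots x_t)\\
=\sigma[w]\prod_{i<t}M_{y_i}(x_i,x_{i+1}).
\end{multline}
Private randomness and memory produce no further laws of the run (Kuhn's theorem), so we use them freely.

\begin{mydef}[\bf Finite-State Controllers]\upshape
A finite-state controller $\mu$ has a finite memory set $Q$, an initial memory $q_0$, and a distribution $\mu(q,\cdot)$ on $A\times Q^O$ for each $q\in Q$. In memory $q$, it draws a pair $(a,\mathit{next})$, plays $a$, observes $o$, and moves to $\mathit{next}(o)$. If $\mu$ and $\mu'$ have the same $Q$ and $q_0$, the \emph{perturbed controller} of degree $\delta\in[0,1]$ is
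\[
\mu_\delta(q,\cdot)=(1-\delta)\mu(q,\cdot)+\delta\mu'(q,\cdot).
\]
\end{mydef}

For a stochastic matrix $\PP$, we write $\PP^\star=\lim_m\frac1m\sum_{r=1}^m\PP^r$ for its limit transition matrix \cite{put}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries. For nonnegative arrays and $\rho\ge1$, the notation $x\approx_\rho x'$ means $\rho^{-1}x'\le x\le\rho x'$ entrywise.

\subsection{Efficiency and General Criteria}
Let $\Delta$ be the probability simplex in $\mathbb R^{S\times A}$, and let $g_t\in\Delta$ be the unit vector of $(s_t,a_t)$. An \emph{evaluation} is a probability distribution $\theta$ on the times $0,1,\dots$. Its variation is
\[
\var(\theta)=\theta_0+\sum_{t\ge0}|\theta_{t+1}-\theta_t|\ \ge\ \max_t\theta_t .
\]
The uniform evaluation on the first $N$ steps has variation $2/N$. The discounted evaluation $\theta_t=(1-\beta)\beta^t$ has variation $2(1-\beta)$. Write $\theta[0,t)=\sum_{i<t}\theta_i$. The \emph{frequency path} of a run is
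\[
Z^\theta(u)=\sum_{t\ge0}\min\{\theta_t,(u-\theta[0,t))^+\}\,g_t,\qquad u\in[0,1].
\]
It belongs to the set $\mathcal Z$ of Lipschitz paths that start at $0$ and have slopes in $\Delta$. Under the supremum norm $\|\cdot\|_\infty$, this set is compact and has diameter at most $2$. For two laws on $\mathcal Z$, the Wasserstein distance $W$ is the infimum of $\E\|Z-Z'\|_\infty$ over all couplings.

\begin{mydef}[\bf Criteria]\upshape
A \emph{criterion} is a real function $\Phi$ of probability laws on $\mathcal Z$ that is continuous for $W$.
\end{mydef}

By compactness, every criterion is bounded and uniformly continuous. Given a reward $\mathtt R:S\times A\to\mathbb R$ and a cost $\mathtt C:S\times A\to(0,\infty)$, the \emph{efficiency} is the criterion
\[
\Phi(\Law(Z))=\E\left[\frac{\mathtt R\cdot Z(1)}{\mathtt C\cdot Z(1)}\right].
\]
For the uniform evaluation, it is the expectation of $\sum_{t<N}\mathtt R(s_t,a_t)/\sum_{t<N}\mathtt C(s_t,a_t)$. The variance of this ratio is also a criterion, as is its conditional value-at-risk at a fixed level in $(0,1)$.

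\subsection{Linear Temporal Logic and Product POMDPs}
Every LTL formula $\varphi$ is recognized by a deterministic Rabin automaton \cite{bk}. We add the automaton state to the hidden state, leave the actions and observations unchanged, and denote the product again by $\M$. A criterion for the original model induces one for the product. The only property of the task that we use is \emph{prefix independence}: whether a run of the product satisfies $\varphi$ depends only on the states that it visits infinitely often. Define
\[
p_{\max}=\sup_\sigma\Pr^\sigma(\varphi),\qquad
\Pi^p=\{\sigma:\Pr^\sigma(\varphi)\ge p\}.
\]

\section{Problem Formulation}
Fix a product POMDP $\M$, a criterion $\Phi$ and a threshold $p\in[0,1]$. The optimal value for an evaluation $\theta$ is
\[
V_\theta=\sup_{\sigma\in\Pi^p}\Phi(\Law^\sigma(Z^\theta)).
\]
We write $V_N$ and $Z^N$ for the uniform evaluation on $N$ steps.

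\begin{myass}\label{ass}\upshape
Either $p<p_{\max}$, or $p=1$ and $\Pi^1\neq\emptyset$.
\end{myass}

The only feasible threshold that this excludes is $p=p_{\max}<1$. The problem without a task is the case $\varphi=\mathit{true}$, $p=0$.

\begin{myprob}[\bf Long-Horizon Optimization for LTL Tasks]\label{prob}\upshape
Determine whether $V_\theta$ converges as $\var(\theta)\to0$. Given $\epsilon>0$, find finite-state controllers $\mu,\mu'$ and an integer $\kappa$ with the following property. For all sufficiently large $N$, some policy $\sigma\in\Pi^p$ agrees with $\mu_{\kappa/N}$ during the first $N$ steps and satisfies
\[
\Phi(\Law^\sigma(Z^N))\ge V_N-\epsilon .
\]
\end{myprob}

\begin{remark}\label{rem:finite}\upshape
We make two comments on this formulation.
\begin{itemize}
\item The task concerns the infinite run, while the criterion concerns the evaluated steps. We do not restrict the memory that is used after the horizon.
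\item It suffices to consider evaluations with finite support. Truncating $\theta$ at a late time and renormalizing changes $\var(\theta)$ arbitrarily little. It also changes $Z^\theta$ arbitrarily little, uniformly over all runs.
\end{itemize}
\end{remark}

We first remove the case $p=1$ by the usual belief-support construction; see, e.g., \cite{bbg}.

\begin{mypro}\label{prop:shield}
Suppose that $p=1$ and $\Pi^1\ne\emptyset$. There are a finite POMDP $\hat\M$ without a task and a criterion $\hat\Phi$ that have the same values $V_\theta$. Every solution of Problem~\ref{prob} for $\hat\M$ yields one for $\M$.
\end{mypro}
\begin{proof}
Let $\Sigma(h)$ be the support of the row $M_h(s_{init},\cdot)$. It can be updated letter by letter. Call a nonempty set $\Sigma\subseteq S$ \emph{winning} if a single policy satisfies $\varphi$ w.p.1 from all its states. Call an action \emph{allowed} at $\Sigma$ if all nonempty updates of $\Sigma$ under this action are winning.

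By \eqref{eq:law}, if $h$ has positive probability, then so does each state of $\Sigma(h)$ given $h$. By prefix independence, a policy in $\Pi^1$ therefore reaches only winning supports and uses only allowed actions. The same argument shows that every winning set has an allowed action. Conversely, finitely many allowed actions lead to a winning support, from which the policy can be continued to a member of $\Pi^1$.

Let $\hat\M$ have the states $(s,\Sigma)$ with $\Sigma$ winning and $s\in\Sigma$. In $\hat\M$, an action that is not allowed has the effect of a fixed allowed action. The frequency path of $\M$ is a linear image of that of $\hat\M$, which defines $\hat\Phi$. The values agree for finitely supported $\theta$, and hence for all $\theta$. A controller for $\hat\M$ is run in $\M$ by adding $\Sigma$ to its memory and making the same replacement of actions. This operation commutes with mixing.
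\end{proof}

\section{Case of Stationary Regimes}
We first treat a controlled process that is exactly stationary. Section~V will show that every long run looks like such a process near a random time.

\textbf{General Idea:} We turn a stationary process into finite-state loops in three steps.
\begin{itemize}
\item We show that the long-run frequencies are determined by the observed past and the current hidden state.
\item We group the observed pasts into cells on which the beliefs agree up to a factor close to one. A loop draws a fresh past from a cell and follows the process until it returns to that cell. Drawing afresh is an entrywise perturbation of a chain that preserves the mean belief exactly.
\item We truncate the loop to finite memory without creating any new transition between its endpoints.
\end{itemize}

\subsection{Stationary Regimes}
Fix a finite set $\Xi$, which will record hidden information about the past. A \emph{belief} is a distribution $b$ on $\Xi\times S$. We view it as a matrix with rows indexed by $\Xi$, and write $\bar b(s)=\sum_\xi b(\xi,s)$.

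Let $\Omega$ be the compact space of two-sided sequences $(b_t,s_t,y_t)_{t\in\mathbb Z}$, where $y_t=(a_t,o_t)$. The \emph{observed past} at time $t$ is
\[
\omega_t=\big((b_{t-i})_{i\ge0},(y_{t-i})_{i\ge1}\big).
\]
Let $\mathcal F_t$ be generated by $\omega_t$ and $(s_i)_{i\le t}$.

\begin{mydef}[\bf Regimes]\upshape
A \emph{regime} is a shift-invariant probability measure $\nu$ on $\Omega$ under which the following hold almost surely, for all $i\le t$, all states $x_i,\dots,x_t,s'$ and all $o\in O$:
\begin{align}
&b_tM_{y_t}=\|b_tM_{y_t}\|_1\,b_{t+1},\label{eq:R1}\\
&\|b_iM_{y_i\cdots y_{t-1}}\|_1\;\nu(s_i\cdots s_t=x_i\cdots x_t\mid\omega_t,a_t)\nonumber\\
&\qquad=\bar b_i(x_i)\prod_{r=i}^{t-1}M_{y_r}(x_r,x_{r+1}),\label{eq:R2}\\
&\nu(o_t=o,s_{t+1}=s'\mid\mathcal F_t,a_t)=M_{(a_t,o)}(s_t,s').\label{eq:R3}
\end{align}
\end{mydef}

By Birkhoff's theorem \cite{pet}, the forward and backward averages of $g_t$ converge almost surely to the same limit $\Gamma\in\Delta$. This limit is the conditional expectation of $g_0$ given the shift-invariant events.

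\begin{mypro}\label{prop:regime}
For every regime $\nu$ the following hold.
\begin{enumerate}
\item $\nu(s_0=s\mid\omega_0)=\bar b_0(s)$.
\item There are policies $\sigma^\omega$, measurable in $\omega$, such that, given $\mathcal F_0$, the future run has the law of $\M$ started at $s_0$ under $\sigma^{\omega_0}$.
\item $\Gamma=\Gamma(\omega_0,s_0)$ almost surely, for a Borel function $\Gamma(\cdot,\cdot)$ with values in $\Delta$.
\end{enumerate}
\end{mypro}
\begin{proof}
Item 1) follows from \eqref{eq:R2} with $i=t$. Together with \eqref{eq:R3}, it gives $\bar b_i(s_i)>0$ and $M_{y_r}(s_r,s_{r+1})>0$ almost surely. So the norms in \eqref{eq:R1} and \eqref{eq:R2} are positive.

By \eqref{eq:R2}, the conditional law of any finite part of the hidden past, given $(\omega_t,a_t)$, does not depend on $a_t$. Hence $a_t$ is conditionally independent of $\mathcal F_t$ given $\omega_t$. By stationarity, $\nu(a_t=a\mid\mathcal F_t)=\alpha(\omega_t,a)$ for a single Borel function $\alpha$.

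Let $\sigma^\omega$ extend $\omega$ by the letters that it sees, update the beliefs by \eqref{eq:R1}, and draw its actions from $\alpha$. It acts arbitrarily if an update is undefined. Induction with \eqref{eq:R3} gives \eqref{eq:law} for this policy, which is item 2).

As a backward average, $\Gamma$ is $\mathcal F_0$-measurable, so $\Gamma=\E[\Gamma\mid\mathcal F_0]$. As a forward average, it is a function of the future run. By 2), its conditional expectation depends only on $(\omega_0,s_0)$. This proves 3).
\end{proof}

\subsection{Perturbation Analysis for Loops}
\begin{mydef}[\bf Loops]\upshape
A \emph{loop} $\lambda$ consists of a set $D\subseteq S$ and a policy that may decide to stop after any positive number of steps. We require the following.
\begin{itemize}
\item From each $s\in D$, the policy stops in finite expected time, at a hidden state in $D$. Let $\PP_\lambda(s,\cdot)$ be the law of this state, and let $G_\lambda(s)$ be the expected sum of the $g_t$ before stopping.
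\item Every state of $D$ is recurrent for $\PP_\lambda$.
\end{itemize}
The loop is \emph{finite} if its policy is a finite-state controller with rational probabilities and a designated stopping memory.
\end{mydef}

If the loop is repeated forever from $s\in D$, then by the renewal-reward theorem its long-run frequency vector is
\[
\gamma_\lambda(s)=\frac{\sum_{s'}\PP^\star_\lambda(s,s')G_\lambda(s')}{\|\sum_{s'}\PP^\star_\lambda(s,s')G_\lambda(s')\|_1}\in\Delta .
\]
This vector is constant on each recurrent class. We extend $\PP_\lambda^\star$ by zeros to $S\times S$, and let $\gamma_\lambda(s)$ be a fixed point of $\Delta$ for $s\notin D$. The \emph{empty loop} has $D=\emptyset$ and stops after one step.

We use two classical facts.

\begin{myfact}[\bf Entrywise Perturbation \cite{fw,oc}]\label{fact:pert}
Let $\PP\approx_\rho\tilde\PP$ be stochastic matrices on at most $n$ states. They have the same recurrent classes. On each class $K$, their stationary distributions satisfy $\pi_K\approx_{\rho^{2n}}\tilde\pi_K$.
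\end{myfact}

Indeed, by the Markov chain tree theorem, $\pi_K(s)$ is a ratio of two sums of products of $|K|-1$ entries.

\begin{myfact}[\bf Poincar\'e--Kac \cite{pet}]\label{fact:kac}
Let $\nu$ be shift-invariant and let $B$ be an event with $\nu(B)>0$. The first return time $\tau\ge1$ to $B$ is almost surely finite on $B$, and the shift by $\tau$ preserves $\nu(\cdot\mid B)$. For a bounded function $F_0$ with shifts $F_t$,
\[
\E\Big[\mathbf 1_B\sum_{t<\tau}F_t\Big]=\E[\mathbf 1_{\hat B}F_0],
\]
where $\hat B$ is the invariant event that $B$ is visited at some time.
\end{myfact}

Fix $\rho>1$ and $\zeta>0$. Partition the observed pasts into countably many Borel \emph{cells} such that any $\omega,\omega'$ in one cell satisfy
\begin{equation}\label{eq:cell}
b_0(\omega)\approx_\rho b_0(\omega'),\quad
\max_s|\Gamma(\omega,s)-\Gamma(\omega',s)|\le\zeta .
\end{equation}
For the first condition, sort each entry of $b_0$ into $\{0\}$ or one of the intervals $(\rho^{-i-1},\rho^{-i}]$. The next proposition is the key step of the paper.

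\begin{mypro}\label{prop:loop}
For each cell $E$ of positive probability there is a loop $\lambda$ such that, for all $\omega\in E$, with $b_0=b_0(\omega)$, the set $D$ is the support of $\bar b_0$ and
\begin{align}
\|b_0\PP_\lambda^\star-b_0\|_1&\le\rho^{2n+2}-1,\label{eq:keep}\\
|\gamma_\lambda(s)-\Gamma(\omega,s)|&\le n\zeta+\rho^{4n+2}-1\quad(s\in D).\label{eq:freq}
\end{align}
\end{mypro}
\begin{proof}
By \eqref{eq:cell}, the support $D$ of $\bar b_0$ is constant on $E$. Let $\E_E$ denote expectation given $\omega_0\in E$, and let $\tau$ be the first time $t\ge1$ with $\omega_t\in E$. Fact~\ref{fact:kac} gives $\E_E\tau<\infty$.

For $\omega\in E$ and $s\in D$, run $\sigma^\omega$ from $s$ until the extended past returns to $E$. Let $\PP^\omega(s,\cdot)$ be the law of the final state, and let $G^\omega(s)$ be the expected sum of the $g_t$. By Proposition~\ref{prop:regime}, this run is the regime conditioned on $\omega_0=\omega$ and $s_0=s$. So $\PP^\omega$ is a stochastic matrix on $D$ for almost every $\omega\in E$.

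The loop privately draws $\omega$ from the law of $\omega_0$ given $\omega_0\in E$, \emph{independently of the hidden state}, and then performs this run. Thus
\[
\PP_\lambda=\E_E\PP^{\omega_0},\qquad G_\lambda=\E_EG^{\omega_0}.
\]
Its expected duration is finite, because $\E_E\tau<\infty$ and $\bar b_0(s)$ is bounded away from zero on $E$ for each $s\in D$.

We first prove recurrence and \eqref{eq:keep}. Let $b^\circ=\E_Eb_0$, so that $b_0\approx_\rho b^\circ$ on $E$. Given $\omega_0=\omega$, a first-return word $w$ has probability $\sigma^\omega[w]\,\|b_0M_w\|_1$ and gives $b_\tau=b_0M_w/\|b_0M_w\|_1$. Summing over $w$ shows that $\E[b_\tau\mid\omega_0]=b_0\PP^{\omega_0}$. By Fact~\ref{fact:kac},
\begin{equation}\label{eq:exact}
\E_E[b_0\PP^{\omega_0}]=\E_Eb_\tau=b^\circ .
\end{equation}
For each $\xi\in\Xi$, define a stochastic matrix on $D$ by
\[
\tilde\PP_\xi(s,\cdot)=\E_E\left[\frac{b_0(\xi,s)}{b^\circ(\xi,s)}\,\PP^{\omega_0}(s,\cdot)\right],
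\]
where $0/0$ is read as $1$. Then $\tilde\PP_\xi\approx_\rho\PP_\lambda$. By \eqref{eq:exact}, the row $b^\circ(\xi,\cdot)$ is exactly invariant for $\tilde\PP_\xi$. It is therefore a nonnegative combination of the stationary distributions of the recurrent classes.

Every state of $D$ has positive mass in some row, so by Fact~\ref{fact:pert} it is recurrent for $\PP_\lambda$. The same fact gives $b^\circ\approx_{\rho^{2n}}b^\circ\PP^\star_\lambda$. On $E$ we obtain
\begin{equation}\label{eq:chain}
b_0\approx_\rho b^\circ\approx_{\rho^{2n}}b^\circ\PP_\lambda^\star\approx_\rho b_0\PP_\lambda^\star ,
\end{equation}
which implies \eqref{eq:keep}.

We now prove \eqref{eq:freq}. Let $K$ be a recurrent class of $\PP_\lambda$, with stationary distribution $\pi_K$. Each set $X_s=\{\Gamma(\omega,s):\omega\in E\}$ has diameter at most $\zeta$. If $\PP_\lambda(s,s')>0$, then the event $\{\omega_0\in E,s_0=s,s_\tau=s'\}$ has positive probability. Since $\Gamma$ is shift-invariant, $X_s$ and $X_{s'}$ then intersect. Hence $X_K=\bigcup_{s\in K}X_s$ has diameter at most $n\zeta$.

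Since $K$ is closed, $\tau$ is also the first return time to $B=\{\omega_0\in E,s_0\in K\}$, almost surely on $B$. Apply Fact~\ref{fact:kac} to $F_0=g_0-\Gamma$, whose integral over any invariant event is zero. This gives
\[
G_K:=\sum_{s\in K}\E_E[\bar b_0(s)G^{\omega_0}(s)]
=\E_E[\mathbf 1_{\{s_0\in K\}}\,\tau\,\Gamma].
\]
So $G_K/\|G_K\|_1$ lies in the closed convex hull of $X_K$, and is within $n\zeta$ of every point of $X_K$.

Summing the first two relations of \eqref{eq:chain} over $\xi$ gives $\bar b_0(s)\approx_{\rho^{2n+1}}\bar b^\circ(K)\pi_K(s)$ for $s\in K$. Hence
\[
G_K\approx_{\rho^{2n+1}}\bar b^\circ(K)\sum_{s\in K}\pi_K(s)G_\lambda(s).
\]
After normalization, $G_K/\|G_K\|_1\approx_{\rho^{4n+2}}\gamma_\lambda(s)$ for $s\in K$. Both are probability vectors, so \eqref{eq:freq} follows.
\end{proof}

\subsection{Finite Loops for a Regime}
The loop above may need infinite memory. Stopping it by force could create a rare transition between two recurrent classes, and repetition would then merge them. We avoid this by tracking supports.

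\begin{mypro}\label{prop:trunc}
For every loop $\lambda$ there are finite loops $\lambda'$ with the same set $D$ for which $\PP^\star_{\lambda'}$ and $\gamma_{\lambda'}$ are arbitrarily close to $\PP^\star_\lambda$ and $\gamma_\lambda$.
\end{mypro}
\begin{proof}
Call a word \emph{live} if $\lambda$ produces it with positive probability from some state of $D$. The \emph{pattern} of a word $w$ is the set
\[
\{(s,s')\in D\times S:M_w(s,s')>0\}.
\]
There are finitely many patterns, and they can be updated letter by letter. Equation \eqref{eq:law} gives the following property.

$(*)$ If $w$ is live and $(s,s')$ is in its pattern, then $\lambda$, started at $s$, produces $w$ and arrives at $s'$ with positive probability.

A decision, meaning an action or stopping, is \emph{available} at a pattern if $\lambda$ takes it with positive probability after some live word with that pattern. Let $\lambda_H$ follow $\lambda$ for $H\ge1$ steps. Afterwards it chooses uniformly among the decisions available at the current pattern, and acts arbitrarily if there is none. This needs only finite memory. Start $\lambda_H$ at $s\in D$.

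First, its pattern is always that of a live word. If an available action $a$ is witnessed by the word $w$ and $o$ is then observed, $(*)$ shows that $w(a,o)$ is live.

Second, it can stop at $s'$ only if $\PP_\lambda(s,s')>0$. This follows by applying $(*)$ to the word that witnesses stopping.

Third, it can reach a stop from every pair of a pattern and a hidden state that it meets. By $(*)$, $\lambda$ meets the same pair with positive probability. It then stops w.p.1, using only available decisions. These pairs form a finite Markov chain, so the expected time after step $H$ is bounded independently of $H$.

Consequently $\PP_{\lambda_H}\to\PP_\lambda$ and $G_{\lambda_H}\to G_\lambda$ as $H\to\infty$. For large $H$, the two matrices have the same zero entries. By Fact~\ref{fact:pert}, $\lambda_H$ is then a loop, and its limit matrix and frequencies converge to those of $\lambda$. Finally, replace its finitely many probabilities by nearby rationals with the same supports. This preserves the zero entries and changes $\PP_{\lambda_H}$ and $G_{\lambda_H}$ arbitrarily little.
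\end{proof}

\begin{mythm}\label{thm:regime}
Let $\nu$ be a regime and let $\eta>0$. There is a Borel map $\omega\mapsto\lambda(\omega)$ from observed pasts to a finite set of finite loops, locally constant outside a $\nu$-null set, such that
\[
\E\|b_0\PP^\star_{\lambda(\omega_0)}-b_0\|_1\le\eta,\qquad
\E|\gamma_{\lambda(\omega_0)}(s_0)-\Gamma|\le\eta .
\]
\end{mythm}
\begin{proof}
Choose $\rho$ and $\zeta$ so that the bounds \eqref{eq:keep} and \eqref{eq:freq} are less than $\eta/2$. Take finitely many cells of positive probability that cover all but $\eta/8$ of the mass. On each of them, Propositions~\ref{prop:loop} and \ref{prop:trunc} give a finite loop with both errors at most $\eta/2$ almost surely. Use the empty loop elsewhere.

The Borel sets with null boundary form an algebra. It contains a base of the topology, so it generates the Borel sets. We can therefore change the map on a set of probability at most $\eta/8$ so that all its level sets have null boundary. Both integrands are bounded by $2$, which gives the result.
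\end{proof}

\section{Solution to the General Case}
\subsection{Overview of Our Approach}
A good policy for a long horizon need not be stationary. It may learn slowly, take rare actions, or make irreversible moves. We handle this in three steps.
\begin{enumerate}
\item We define \emph{programs}, which follow a fixed policy but pause $L$ times to repeat a loop. A program can be stretched to any long horizon.
\item We sample one time from each of $L$ consecutive blocks of a long run. Theorem~\ref{thm:regime} supplies a loop at each sampled time. The resulting program reproduces the law of the frequency path.
\item We apply this to policies that approach the upper limit of the values, and we end the pauses by counting rare perturbations.
\end{enumerate}

\subsection{Programs and Their Execution}
\begin{mydef}[\bf Programs]\upshape
A \emph{program} with $L$ pauses consists of
\begin{itemize}
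\item a finitely supported law of times $T=(T_1<\dots<T_L)$;
\item a policy $\sigma$; and
\item for each $j$, a finite loop $\lambda_j$ chosen as a function of $T$ and the history $h_{T_j}$.
\end{itemize}
The law of $T$ is rational, and so are the probabilities of $\sigma$ up to the largest possible value of $T_L$.
\end{mydef}

In the \emph{ideal run} of a program, $T$ is drawn and $\M$ runs under $\sigma$, with one change. At time $T_j$, the hidden state $s$ is replaced by a state $s_j^+$ drawn from $\PP^\star_{\lambda_j}(s,\cdot)$. If $s$ lies outside the set $D$ of $\lambda_j$, the run \emph{fails}. Let $f$ be the probability of failure. Let $p_{id}$ be the probability that the run does not fail and satisfies $\varphi$.

The \emph{slopes} of the ideal run are $\gamma_j=\gamma_{\lambda_j}(s_j^+)$. On failure they are set to a fixed point of $\Delta$. For $0=u_0\le\dots\le u_L=1$, let $Z[u]\in\mathcal Z$ have slope $\gamma_j$ on $[u_{j-1},u_j]$. The \emph{ideal path} $\tilde Z$ is the case $u_j=j/L$. The slopes of these two paths differ only on the intervals between $u_j$ and $j/L$, so
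\begin{equation}\label{eq:break}
\|Z[u]-\tilde Z\|_\infty\le2\sum_{j}|u_j-j/L| .
\end{equation}

Algorithm~\ref{alg} executes a program in the real system. Until the end of its last pause it needs only finite memory and $L$ signals, the $j$-th of which arrives at time $n_j$.

\begin{algorithm}[t]
\caption{Execution of a Program}\label{alg}
\KwIn{A program, an integer $r_0$, and signal times $0=n_0\le n_1\le\dots\le n_L$}
Draw $T$ and let the simulated history $h$ be empty\;
\For{$j=1,\dots,L$}{
Play $\sigma(h)$ and append each new letter to $h$, until $h$ has length $T_j$\;
Keep $h$ fixed and repeat $\lambda_j$, until a repetition ends at a time $\ge n_j$\;
Draw $r$ uniformly from $\{1,\dots,r_0\}$ and repeat $\lambda_j$ another $r$ times\;
}
Continue with $\sigma$ from $h$ forever\;
\end{algorithm}

\begin{mypro}\label{prop:exec}
For every program and $\eta>0$ there are constants $r_0$ and $c$ with the following property. Take any signal times and any evaluation $\theta$ supported in $[0,n_L)$, and let $u_j=\theta[0,n_j)$. Then the execution satisfies $\varphi$ with probability at least $p_{id}-\eta$. It can be coupled with the ideal run so that
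\begin{equation}\label{eq:exec}
\E\|Z^\theta-Z[u]\|_\infty\le2f+2\eta+c\sqrt{\var(\theta)} .
\end{equation}
\end{mypro}
\begin{proof}
The program uses finitely many loops. Choose $r_0$ so that, for each of them, every row of $\frac1{r_0}\sum_{r=1}^{r_0}\PP_\lambda^r$ is within $\eta/L$ of the same row of $\PP_\lambda^\star$ in $\|\cdot\|_1$.

Say that the execution fails if it enters a pause outside the set $D$ of the loop. Suppose that it enters pause $j$ at $s\in D$. Every repetition then ends in the recurrent class of $s$. By the extra $r$ repetitions, the state $s_j^+$ at the end of the pause has conditional law within $\eta/L$ of $\PP^\star_{\lambda_j}(s,\cdot)$, whatever the signal times.

Outside the pauses, the execution and the ideal run have the same transition rules. By induction, their laws of $(T,h_{T_L},s_1^+,\dots,s_L^+)$, restricted to runs that do not fail, differ by at most $\eta$ in $\|\cdot\|_1$. Prefix independence gives the bound for $\varphi$. Moreover, we can couple the two so that, with probability at least $1-f-\eta$, neither fails and their slopes agree.

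It remains to compare $Z^\theta$ with the path formed from the execution's own slopes, on runs that do not fail. Their distance is the largest norm of a partial sum of $\theta_t(g_t-\gamma_{j(t)})$, where $j(t)=j$ for $n_{j-1}\le t<n_j$. Call step $t<n_L$ \emph{regular} if it belongs to pause $j(t)$.

Every other step either simulates $\sigma$, or belongs to the last $r_0+1$ repetitions of an earlier pause. The expected number of such steps before any failure is bounded independently of the signal times. They contribute $O(\var(\theta))$.

The regular steps of pause $j$ form an interval that begins at a stopping time. During it, the pair $x_t$ of hidden state and loop memory moves in one recurrent class of a finite Markov chain, with mean frequency $\gamma_j$. Let $\psi$ be a potential vector of this chain, that is, a solution of its Poisson equation \cite{put}. Then
\[
g_t-\gamma_j=\psi(x_t)-\psi(x_{t+1})+m_t
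\]
with bounded martingale differences $m_t$. By summation by parts, the terms in $\psi$ contribute $O(\var(\theta))$. By Doob's inequality, the terms $\theta_tm_t$ contribute $O((\sum_t\theta_t^2)^{1/2})=O(\sqrt{\var(\theta)})$ in expectation. Summing over $j$ and using $\var(\theta)\le2$ proves \eqref{eq:exec}.
\end{proof}

\subsection{Properties Analysis and Correctness}
We now show that programs reproduce everything that policies can do over long horizons.

\begin{mypro}\label{prop:extract}
Let $\theta^k$ be finitely supported evaluations with $\var(\theta^k)\to0$, let $\sigma^k$ be any policies, and let $e>0$. For infinitely many $k$ there is a program with
\begin{gather*}
f\le e,\qquad p_{id}\ge\Pr^{\sigma^k}(\varphi)-e,\\
W\big(\Law(\tilde Z),\Law^{\sigma^k}(Z^{\theta^k})\big)\le e .
\end{gather*}
\end{mypro}
\begin{proof}
Fix an integer $L$ and $\eta>0$. We drop the index $k$ where possible. All terms $o(1)$ refer to $k\to\infty$.

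\emph{Step 1: sampling.} Let $t_0=0$, and let $t_j$ be the least $t$ with $\theta[0,t)\ge j/L$. Each block $[t_{j-1},t_j)$ has mass $1/L+o(1)$. Let $\vartheta^j$ be $\theta$ conditioned on this block. Then $\var(\vartheta^j)\le(3L+o(1))\var(\theta)\to0$. Draw $T_j$ from $\vartheta^j$, independently for different $j$ and independently of the run under $\sigma^k$.

Let $\xi_j=(s_{T_1},\dots,s_{T_{j-1}})$, which takes values in the finite set $\Xi=S^{j-1}$. For $t\ge t_{j-1}$, let $b^j_t$ be the conditional law of $(\xi_j,s_t)$ given $h_t$ and $T_1,\dots,T_{j-1}$.

\emph{Step 2: a regime for each block.} Fix $j$. Extend the sequence $(b_t^j,s_t,y_t)_{t\ge t_{j-1}}$ to all earlier times by a fixed default value. Let $\nu_k$ be the law of this sequence shifted by $T_j$. Pass to a subsequence along which $\nu_k$ converges weakly to a measure $\nu$ on $\Omega$. We claim that $\nu$ is a regime.

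The time $T_j$ is independent of the unshifted sequence. So $\nu_k$ and its shift differ by at most $\var(\vartheta^j)$ in total variation, and $\nu$ is shift-invariant.

By \eqref{eq:law} and Bayes' rule, \eqref{eq:R1}--\eqref{eq:R3} hold at all times from $t_{j-1}$ on, even when we also condition on $T$ and on the complete history. Any fixed window around $T_j$ lies after $t_{j-1}$ with probability $1-o(1)$. Now multiply each identity by a continuous function of finitely many conditioning coordinates, and take expectations. No identity contains a division, so the resulting integrands are continuous on $\Omega$. The identities therefore pass to $\nu$, which proves the claim.

\emph{Step 3: choosing the loops.} Apply Theorem~\ref{thm:regime} to $\nu$. For $t\ge t_{j-1}$, let $\lambda_j(t)$ be the loop that it assigns to the observed past of the unshifted sequence at time $t$. This is a function of $h_t$ and $T_1,\dots,T_{j-1}$. On histories of probability zero, use the empty loop. Set $\lambda_j=\lambda_j(T_j)$ and
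\[
d_t=g_t-\gamma_{\lambda_j(t)}(s_t).
\]
The assignment of loops is almost everywhere locally constant. So weak convergence gives, for large $k$,
\begin{equation}\label{eq:a}
\E\|b^j_{T_j}\PP^\star_{\lambda_j}-b^j_{T_j}\|_1\le2\eta .
\end{equation}
Choose $m$ with $\E_\nu|\frac1m\sum_{i<m}g_i-\Gamma|\le\eta$. Since $\Gamma$ is invariant, Theorem~\ref{thm:regime} and weak convergence give
\[
\E\Big|\frac1m\sum_{i<m}d_{T_j+i}\Big|\le2\eta+o(1).
\]
Replacing each $d_t$ in $\sum_t\vartheta^j_td_t$ by $\frac1m\sum_{i<m}d_{t+i}$ changes the sum by at most $2m\,\var(\vartheta^j)$. Hence, for large $k$,
\begin{equation}\label{eq:b}
\E\Big|\sum_t\vartheta_t^jd_t\Big|\le3\eta .
\end{equation}
After passing to subsequences $L$ times, \eqref{eq:a} and \eqref{eq:b} hold for all $j$.

\emph{Step 4: the samples determine the path.} In the run under $\sigma^k$, let $\gamma_j'=\gamma_{\lambda_j}(s_{T_j})$. Let $Z'$ have slope $\gamma'_j$ on $[(j-1)/L,j/L]$. Given the whole run and $T_1,\dots,T_{j-1}$, the mean of $\gamma'_j$ is
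\[
\bar\gamma_j=\sum_t\vartheta^j_t\,\gamma_{\lambda_j(t)}(s_t).
\]
So the vectors $\gamma'_j-\bar\gamma_j$ are martingale differences with second moment at most $1$. By Doob's inequality,
\[
\E\max_j\Big|\frac1L\sum_{i\le j}(\gamma'_i-\bar\gamma_i)\Big|\le\frac2{\sqrt L}.
\]
By \eqref{eq:b}, $\bar\gamma_j$ is within $3\eta$ of $\sum_t\vartheta_t^jg_t$ in expectation. Also,
\[
Z^\theta(j/L)=\frac1L\sum_{i\le j}\sum_t\vartheta^i_tg_t+o(1).
\]
Both paths are $1$-Lipschitz, so the points between multiples of $1/L$ add at most $2/L$. For large $k$,
\begin{equation}\label{eq:sample}
\E\|Z'-Z^\theta\|_\infty\le4/\sqrt L+4\eta .
\end{equation}

\emph{Step 5: the pauses preserve the joint law.} Fix such a $k$, and consider the program given by $T$, $\sigma^k$ and the $\lambda_j$. Let $\Lambda'_j$ be the law of $(T,h_{T_j},s_{T_1},\dots,s_{T_j})$ under $\sigma^k$. Let $\Lambda_j$ be the law of $(T,h_{T_j},s_1^+,\dots,s_j^+)$ in the ideal run, restricted to runs with no failure up to pause $j$. Both $\Lambda_0$ and $\Lambda'_0$ are the law of $T$.

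Running $\sigma^k$ up to the next sampled time defines a Markov kernel that maps $\Lambda'_{j-1}$ to $\Lambda'_j$. The measure $\Lambda_j$ is obtained from $\Lambda_{j-1}$ by the same kernel, followed by $\PP^\star_{\lambda_j}$ acting on the last coordinate. Neither operation increases $\|\cdot\|_1$.

Under $\Lambda'_j$, the conditional law of the hidden coordinates given $(T,h_{T_j})$ is $b^j_{T_j}$. By \eqref{eq:a}, the second operation moves $\Lambda'_j$ by at most $2\eta$. Induction gives
\[
\|\Lambda_L-\Lambda'_L\|_1\le2L\eta .
\]
Thus $f\le2L\eta$. By prefix independence, $p_{id}\ge\Pr^{\sigma^k}(\varphi)-2L\eta$. The paths $\tilde Z$ and $Z'$ are the same function of the two tuples, so their laws are within $4L\eta$ in $W$.

Combine this with \eqref{eq:sample}, choosing first $L$ large and then $\eta$ small. Finally, round the law of $T$ and the first $t_L$ steps of $\sigma^k$ to rationals. This changes the law of the ideal run arbitrarily little.
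\end{proof}

We can now prove the main result.

\begin{mythm}\label{thm:main}
Let $\M$ be a finite POMDP with an LTL task, let $\Phi$ be a criterion, and let $p$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item There is a number $V_\infty$ such that $V_\theta\to V_\infty$ as $\var(\theta)\to0$. In particular, the finite-horizon and discounted values converge to the same limit.
\item For every $\epsilon>0$ there are finite-state controllers $\mu,\mu'$ with rational probabilities and an integer $\kappa$ such that, for all large $N$, some policy in $\Pi^p$ agrees with $\mu_{\kappa/N}$ during the first $N$ steps and has value at least $V_N-\epsilon$.
\end{enumerate}
\end{mythm}
\begin{proof}
By Proposition~\ref{prop:shield} and Remark~\ref{rem:finite}, we may assume that $p<p_{\max}$ and that all evaluations have finite support. Define $V_\infty=\limsup_{\var(\theta)\to0}V_\theta$. Choose evaluations $\theta^k$ with $\var(\theta^k)\to0$ and policies $\sigma^k\in\Pi^p$ whose values tend to $V_\infty$.

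Given $\epsilon$, choose $\beta\in(0,1)$ such that laws within $8\beta$ in $W$ have values within $\epsilon/3$. Fix a policy $\sigma^+$ with $\Pr^{\sigma^+}(\varphi)=p+d$, where $d>0$. Let $\tilde\sigma^k$ follow $\sigma^+$ with probability $\beta$ and $\sigma^k$ otherwise. It satisfies $\varphi$ with probability at least $p+\beta d$, and its path law is within $2\beta$ of that of $\sigma^k$.

Apply Proposition~\ref{prop:extract} to the policies $\tilde\sigma^k$ with $e=\beta d/2$. Take $k$ so large that the value of $\sigma^k$ is at least $V_\infty-\epsilon/3$. Apply Proposition~\ref{prop:exec} to the resulting program with $\eta=e$. Every execution then belongs to $\Pi^p$. By \eqref{eq:break} and \eqref{eq:exec}, its path law is within
\begin{equation}\label{eq:total}
5\beta+c\sqrt{\var(\theta)}+2\sum_j\E|u_j-j/L|
\end{equation}
of $\Law^{\sigma^k}(Z^{\theta^k})$. By conditioning, both conclusions also hold for random signal times that are drawn independently in advance. Whenever \eqref{eq:total} is at most $8\beta$, the execution has value at least $V_\infty-2\epsilon/3$.

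To prove 1), let $n_j$ be the least $t$ with $\theta[0,t)\ge j/L$. Then $|u_j-j/L|\le\var(\theta)$. So $V_\theta\ge V_\infty-2\epsilon/3$ whenever $\var(\theta)$ is small enough. Since $\epsilon$ is arbitrary, the upper limit is a limit.

To prove 2), choose $\kappa=LJ$ with an integer $J$ so large that $2L/\sqrt\kappa\le\beta$. For $N\ge\kappa$, mark each step independently with probability $\kappa/N$. For $j<L$, let $n_j$ be the number of steps up to and including the $jJ$-th mark. Let $n_L=\max\{N,n_{L-1}\}$.

During the first $N$ steps, the execution does not leave its last pause. It therefore needs only finite memory, including a counter of marks that saturates at $(L-1)J$. Let $\mu$ be its rule for an unmarked step, and let $\mu'$ be its rule for a marked step. Then its first $N$ steps are exactly those of $\mu_{\kappa/N}$.

For $j<L$, the variable $n_j/N$ has mean $j/L$ and variance at most $1/\kappa$. Since $u_j=\min\{1,n_j/N\}$, the bound \eqref{eq:total} is at most $6\beta+c\sqrt{2/N}$. For large $N$ this is below $8\beta$, and $V_N\le V_\infty+\epsilon/3$ by 1). This proves 2).
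\end{proof}

For convex criteria the perturbation is unnecessary. The linear case of the next result recovers the existence of the uniform value \cite{rsv,rv} and its approximation with finite memory \cite{csz}.

\begin{mycor}\label{cor:convex}
Suppose that there is no task and that $\Phi(\Law(Z))=\E\,U(Z(1))$, where $U$ is convex and continuous on $\Delta$. For every $\epsilon>0$, a single finite-state controller has value at least $V_\theta-\epsilon$ for all $\theta$ of sufficiently small variation.
\end{mycor}
\begin{proof}
Proposition~\ref{prop:extract} gives programs with $f$ arbitrarily small and $\E\,U(\frac1L\sum_j\gamma_j)$ arbitrarily close to $V_\infty$. By convexity, $\E\,U(\gamma_j)$ is at least as large for some $j$. Give the first $j-1$ signals at time $0$, and never give signal $j$. This defines a finite-state controller that does not depend on $\theta$. On the support of a finitely supported $\theta$, it agrees with an execution for which $u_{j-1}=0$ and $u_j=1$. The claim follows from \eqref{eq:exec}, Theorem~\ref{thm:main} and Remark~\ref{rem:finite}.
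\end{proof}

Programs also provide finite certificates for the limit.

\begin{mycor}\label{cor:re}
Let $\Phi$ be the efficiency and let all data be rational. Suppose that there is no task, or that the task is given by a deterministic B\"uchi automaton, $p=1$ and $\Pi^1\neq\emptyset$. Then one can compute a nondecreasing sequence of rationals that converges to $V_\infty$.
\end{mycor}
\begin{proof}
Almost-sure B\"uchi objectives are decidable in POMDPs \cite{bbg}. So the model $\hat\M$ of Proposition~\ref{prop:shield} is computable, and we may assume that there is no task.

Compute a rational Lipschitz constant $c_0$ for the ratio on $\mathcal Z$. Give each program the score $\Phi(\Law(\tilde Z))-2c_0f$. This score is rational. It can be computed from the law of $T$, the loops, and finitely many steps of $\sigma$. These data can be enumerated, since being a finite loop is a decidable property of a finite Markov chain.

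By Proposition~\ref{prop:exec} and \eqref{eq:break}, every score is at most $V_\infty$. By Proposition~\ref{prop:extract}, the scores come arbitrarily close to $V_\infty$. Output their running maximum.
\end{proof}

\begin{remark}\upshape
Our proof gives no bound on the memory size, on $\kappa$, or on the speed of convergence. No computable bound on the speed exists. Each $V_N$ is computable for average reward without a task, whereas the limit cannot be approximated by any algorithm \cite{mhc}. For the same reason, the sequence in Corollary~\ref{cor:re} admits no general stopping rule.
\end{remark}

\section{Case Studies}
We give two examples, both solved exactly. In each of them there is only one observation, so a policy is a distribution over action sequences.

\subsection{Case Study 1}\label{sec:case1}
\textbf{Model:} A robot moves through zones $1,\dots,m$ along a one-way corridor. At each step it may stay or advance, and the last zone is absorbing. The first transition selects one hidden productive zone uniformly at random. There is no task.

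\textbf{Costs and Rewards:} A step in the productive zone has $\mathtt R=\mathtt C=K$, where $K\ge1$. Every other step has $\mathtt R=0$ and $\mathtt C=1$.

\textbf{Solution Analysis:} Suppose that the robot spends a fraction $x_i$ of the horizon in zone $i$. Up to a vanishing error, its efficiency is
\[
\frac1m\sum_{i=1}^m\frac{Kx_i}{Kx_i+1-x_i}.
\]
This function is concave and symmetric, so equal fractions are optimal. Hence $V_\infty=K/(K+m-1)$. The limit is approached by letting $\mu$ stay, and letting $\mu'$ count its own uses and advance at every $J$-th one, with $\kappa=mJ$ and $J$ large.

Under any policy that does not depend on $N$, the robot eventually stays in one zone, chosen independently of the productive one. The ratio tends to $1$ if this zone is productive and to $0$ otherwise. So the expected ratio tends to $1/m$.

For $K\gg m\gg1$, the limit $V_\infty$ is close to $1$, while the optimal infinite-horizon efficiency in the sense of \cite{chen} is close to $0$. Thus the dependence on $N$ in Theorem~\ref{thm:main} cannot be removed, and Corollary~\ref{cor:convex} does not extend to efficiency.

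\subsection{Case Study 2}
This example shows that Theorem~\ref{thm:main} can fail when $p=p_{\max}<1$. It uses the classical simulation of signed weights by probabilities \cite{tur}.

\textbf{Model:} The actions $\mathsf a$ and $\mathsf b$ update an integer vector $(x,y,z)$, initially zero, by
\begin{align*}
\mathsf a&:(x,y,z)\mapsto(x+1,\,y,\,0),\\
\mathsf b&:(x,y,z)\mapsto(0,\,x,\,x-2y-1).
\end{align*}
With $v=(1,x,y,z)$, the row vector $v\otimes v$ evolves by integer matrices $H_{\mathsf a}$ and $H_{\mathsf b}$. It starts as the unit vector of a coordinate $i_0$, and $z^2$ is one of its coordinates, say $i_1$. Choose a rational $c>0$ with $c(1+\sum_j|H(i,j)|)\le1/2$ for all rows of both matrices.

The hidden states are the pairs $(i,\varsigma)$ with $\varsigma=\pm1$, and two absorbing states $\mathit{win}$ and $\mathit{lose}$. The initial state is $(i_0,+1)$. Under an action with matrix $H$, the state $(i,\varsigma)$ moves as follows.
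\begin{itemize}
\item It moves to $(j,\varsigma\,\mathrm{sign}\,H(i,j))$ with probability $c|H(i,j)|$.
\item If $i=i_1$, it moves with probability $c$ to $\mathit{lose}$ when $\varsigma=+1$, and to $\mathit{win}$ when $\varsigma=-1$.
\item The remaining probability is split equally between $\mathit{win}$ and $\mathit{lose}$.
\end{itemize}
A separate component of the state records the last action and the parity of the number of $\mathsf b$'s played.

\textbf{LTL Task:} Let $\varphi=\lozenge\mathit{win}\wedge\square\lozenge(\text{the last action is }\mathsf b)$.

\textbf{Costs and Rewards:} Every step has cost $1$. The reward is $1$ if the number of earlier $\mathsf b$'s is even, and $0$ otherwise.

\textbf{Solution Analysis:} Fix an action sequence. By induction, the probability of $(i,+1)$ minus that of $(i,-1)$ at time $t$ is $c^t(v_t\otimes v_t)(i)$. Absorption occurs w.p.1, so
\[
\Pr(\lozenge\mathit{win})=\frac12-\frac12\sum_{t\ge0}c^{t+1}z_t^2 .
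\]
Hence $\Pr(\varphi)\le1/2$. Equality requires infinitely many $\mathsf b$'s and $z_t=0$ for all $t$. The only such sequence is
\[
\mathsf a\mathsf b\ \mathsf a^3\mathsf b\ \mathsf a^7\mathsf b\ \mathsf a^{15}\mathsf b\cdots .
\]
Thus $p_{\max}=1/2$, and every policy in $\Pi^{1/2}$ plays this sequence w.p.1. Its blocks have lengths $2,4,8,\dots$ and are rewarded alternately. For $p=1/2$ we obtain $\liminf_NV_N=1/3$ and $\limsup_NV_N=2/3$.

\section{Conclusion}
We studied long-horizon control of finite POMDPs for efficiency and, more generally, for every continuous criterion of the law of the frequency path. The LTL task was required either w.p.1, when feasible, or with a probability below the maximal one. We proved that the optimal values converge. We also proved that, within the horizon, they are approached by a perturbation of two fixed finite-state controllers with degree proportional to $1/N$. The main tool was an entrywise perturbation analysis of loops, which lets a controller stretch a run while nearly preserving the joint law of its hidden past and present. Two questions remain for further work: which classes of POMDPs admit effective bounds on the controllers, and how much memory the task needs after the horizon.

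\end{document}
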